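# Paired Duality over Cones from a Single Separation

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We give a short, self-contained proof of Wolkowicz's paired duality theorem for finite dimensional linear programs over convex cones, in which the dual is formed with minimal faces. The cones need not be closed, except that one face is assumed closed in the saddle point assertion, as in the original. The proof uses one separating hyperplane and the definition of a minimal face. It needs neither relative interiors nor a duality theorem of Slater type. One clause of the published theorem, that the primal infimum is attained, is false. We give a counterexample and prove all the other assertions.

## 1. INTRODUCTION

Wolkowicz [10, Theorem 4.1] showed that a linear program over convex cones has an exact dual, without a constraint qualification, if each cone is replaced by the smallest face that the feasible points require. His proof uses the multiplier theorem of Borwein and Wolkowicz [2], a relative interior property of minimal faces, and multipliers for the ordinary convex program. The simplest derivation known to us is the one in later accounts of facial reduction for closed cones [8, Sections 1–2; 7, Propositions 1 and 6]. It has two stages: show that the feasible set meets the relative interior of the minimal face, and then apply strong duality under Slater's condition.

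We show that neither stage is needed. A separating hyperplane gives a dual solution unless it is vertical, and for a consistent program a vertical one would cut out a face smaller than the minimal face. The same hyperplane also settles the inconsistent case.

Sections 2 and 3 contain the whole proof. They also show that the claim of primal attainment in [10, Theorem 4.1(c)] must be withdrawn. Section 4 deduces the generalized Farkas lemma of [10]. Section 5 proves the multiplier theorem of [2] in the same way, for an objective that is finite on the feasible set.

## 2. PRELIMINARIES

We write $\phi u$ for the inner product in $R^N$, and put
$$T^+=\{\phi:\phi u\ge0\text{ for all }u\in T\}.$$
A *convex cone* is a set that contains $0$ and is closed under sums and nonnegative multiples. By scaling, a linear function $\phi$ is bounded below on a convex cone $K$ exactly when $\phi\in K^+$. Hence, for $u\in K$,
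$$u\text{ minimizes }\phi\text{ over }K\iff \phi\in K^+\text{ and }\phi u=0. \tag{2.1}$$

A *face* of a convex cone $C$ is a convex cone $K\subset C$ such that $u,v\in C$ and $u+v\in K$ imply $u,v\in K$. An intersection of faces is a face. So every subset of $C$, including the empty set, lies in a smallest face.

We need two known facts. The first is a case of the classical proper separation theorem [9, Theorem 11.3], and we include a standard proof.

**LEMMA 2.1.** *Let $W\subset R^N$ be nonempty and convex, with $0\notin W$. Then some $\phi\in W^+$ does not vanish identically on $W$.*

*Proof.* Let $\Sigma$ be the unit sphere of the span of $W$. Given finitely many points $w_i\in W$, let $z$ be the point of their convex hull nearest to $0$. Then $z\ne0$ and $zw_i\ge zz>0$ for each $i$. Thus any finitely many of the compact sets $\{\phi\in\Sigma:\phi w\ge0\}$, $w\in W$, have a common point, and so all of them have a common point $\phi$. As a nonzero vector in the span of $W$, it is not orthogonal to $W$. ∎

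The second is the basic step of facial reduction [3; 8, Lemma 1(1)], applied at the minimal face.

**LEMMA 2.2.** *Let $K$ be the smallest face of a convex cone $C$ that contains a set $G\subset C$. If $\phi\in K^+$ vanishes on $G$, then it vanishes on $K$.*

*Proof.* The convex cone $K'=\{u\in K:\phi u=0\}$ contains $G$. If $u,v\in C$ and $u+v\in K'$, then $u,v\in K$, so $\phi u$ and $\phi v$ are nonnegative with sum zero. Hence $u,v\in K'$. Thus $K'$ is a face of $C$, and $K'=K$ by minimality. ∎

## 3. PAIRED DUALITY OVER CONES

Fix an $m\times n$ matrix $A$, vectors $b\in R^m$ and $c\in R^n$, and convex cones $S\subset R^m$ and $\Omega\subset R^n$. Put
$$F=\{x\in\Omega:Ax-b\in S\}.$$
Let $\Omega^f$ be the smallest face of $\Omega$ containing $F$, and let $S^f$ be the smallest face of $S$ containing $A(F)-b$. The two programs are
$$\text{(P)}\qquad \mu=\inf\{cx:x\in F\},$$
$$\text{(D)}\qquad \sup\{by:\ c-A^ty\in(\Omega^f)^+,\ y\in(S^f)^+\}.$$
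Their Lagrangian is $L(x,y)=cx+y(b-Ax)$. A *saddle point* is a pair $(x^0,y^0)\in\Omega^f\times(S^f)^+$ such that
$$L(x^0,y)\le L(x^0,y^0)\le L(x,y^0)\qquad\text{for all }x\in\Omega^f,\ y\in(S^f)^+.$$

The following proposition is the main step.

**PROPOSITION 3.1.** *Let $\alpha$ be a real number with $cx\ge\alpha$ for all $x\in F$. If at least one of* (P) *and* (D) *is consistent, then* (D) *has a feasible point with value at least $\alpha$.*

*Proof.* The nonempty convex set
$$W=\{(b-Ax+s,\ cx-\alpha+r):x\in\Omega^f,\ s\in S^f,\ r>0\}$$
does not contain $0$, since otherwise some $x\in F$ would have $cx<\alpha$. Lemma 2.1 gives $(y,\tau)\in R^m\times R$ such that
$$(by-\tau\alpha)+(\tau c-A^ty)x+ys+\tau r \tag{3.1}$$
is nonnegative for all $x\in\Omega^f$, $s\in S^f$, $r>0$, and is not always zero. We can scale $x$, $s$ and $r$ independently, so each of the four terms is nonnegative:
$$by\ge\tau\alpha,\qquad \tau c-A^ty\in(\Omega^f)^+,\qquad y\in(S^f)^+,\qquad\tau\ge0. \tag{3.2}$$
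If $\tau>0$, then $y/\tau$ is the required point.

Suppose that $\tau=0$. For every $x\in F$, the three nonnegative numbers
$$by,\qquad (-A^ty)x,\qquad y(Ax-b) \tag{3.3}$$
have sum zero, so all three are zero. By Lemma 2.2, which applies even if $F$ is empty, $-A^ty$ vanishes on $\Omega^f$ and $y$ vanishes on $S^f$. Thus (3.1) is the constant $by$, which must be positive. In view of (3.3), $F$ is empty. So (D) has a feasible point $y'$. By (3.2), $y'+ty$ is feasible for all $t\ge0$, and its value exceeds $\alpha$ for large $t$. ∎

**THEOREM 3.1.** *For arbitrary convex cones $S$ and $\Omega$, the following hold.*

(a) *When either program is inconsistent, the other is inconsistent or unbounded.*

(b) *Feasible points $x^0$ of* (P) *and $y^0$ of* (D) *satisfy $cx^0\ge by^0$.*

(c) *When both programs are consistent, their optimal values are finite and equal, and* (D) *attains its value.*

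(d) *Feasible points $x^0$ and $y^0$ are both optimal exactly when the numbers $y^0(Ax^0-b)$ and $(c-A^ty^0)x^0$ have sum zero, or equivalently, are both zero.*

(e) *Assume that $S^f$ is closed, as it is when $S$ is closed. Then $x^0\in R^n$ and $y^0\in R^m$ are optimal for* (P) *and* (D) *exactly when $(x^0,y^0)$ is a saddle point. In that case $L(x^0,y^0)=cx^0=by^0$.*

*Proof.* (a): If only (D) is consistent, then Proposition 3.1 applies to every $\alpha$, so (D) is unbounded. If only (P) is consistent, then the proposition shows that $cx$ has no lower bound on $F$.

(b): Both terms on the right of the identity
$$cx^0-by^0=y^0(Ax^0-b)+(c-A^ty^0)x^0 \tag{3.4}$$
are nonnegative, because $Ax^0-b\in S^f$ and $x^0\in\Omega^f$.

(c): By (b), $\mu$ is finite and bounds (D) from above. Apply Proposition 3.1 with $\alpha=\mu$.

(d): By (c), both points are optimal exactly when $cx^0=by^0$. Now use (3.4).

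(e): A pair $(x^0,y^0)\in\Omega^f\times(S^f)^+$ is a saddle point exactly when $x^0$ minimizes $(c-A^ty^0)x$ over $\Omega^f$ and $y^0$ minimizes $y(Ax^0-b)$ over $(S^f)^+$. By (2.1), this means that
$$c-A^ty^0\in(\Omega^f)^+,\qquad Ax^0-b\in(S^f)^{++},\qquad (c-A^ty^0)x^0=y^0(Ax^0-b)=0.$$
Since $S^f$ is closed, $(S^f)^{++}=S^f$. The saddle points are therefore exactly the feasible pairs that satisfy the condition in (d), and for these $L(x^0,y^0)=cx^0=by^0$.

For completeness we verify the two standard facts about closedness used in (e). First, if $S^f$ is closed and $z\notin S^f$, take a ball $B$ centered at $z$ that misses $S^f$. Lemma 2.1, applied to $S^f-B$, gives $\phi\in(S^f)^+$ with $\phi z<0$, so $z\notin(S^f)^{++}$. Second, the definition of a face gives $S^f=S\cap(S^f-S^f)$. Since $S^f-S^f$ is a subspace, $S^f$ is closed when $S$ is. ∎

Theorem 3.1 is [10, Theorem 4.1], which extends the polyhedral theory of [1], with the one correction that we now explain.

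**REMARK 3.1.** In [10], part (c) also asserts that (P) has an optimal solution. This is false even for closed cones, as a familiar example shows (compare [5, Example 2.3.3]). Take
$$\Omega=\{x\in R^3:x_1\ge0,\ x_2\ge0,\ x_1x_2\ge x_3^2\},\qquad S=\{0\}\subset R,$$
with $Ax=x_3$, $b=1$ and $cx=x_1$. The points $(t,1/t,1)$, $t>0$, are feasible for (P), and $y=0$ is feasible for (D). Thus both programs are consistent and $\mu=0$. But every feasible $x$ has $x_1>0$.

A finite $\mu$ is attained under the classical extra hypothesis [6] that the cone
$$\{(Ax-s,\ cx+r):x\in\Omega,\ s\in S,\ r\ge0\}$$
is closed, because $(b,\mu)$ lies in its closure. This covers polyhedral $S$ and $\Omega$.

## 4. FARKAS'S LEMMA WITHOUT CLOSEDNESS

The next result appears as [10, Theorem 3.1], where it is attributed to [4]. In this section $A$ is an $m\times n$ matrix, $b\in R^m$, $S$ is a convex cone in $R^n$, and $S^f$ is the smallest face of $S$ containing $S\cap A^t(R^m)$.

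**THEOREM 4.1.** *There exists $x\in(S^f)^+$ with $Ax=b$ if and only if $by\ge0$ whenever $A^ty\in S$.*

*Proof.* Take as (P) the consistent program $\inf\{by:A^ty\in S,\ y\in R^m\}$. The only face of $R^m$ is $R^m$ itself. So the dual has objective $0$ and constraints $Ax=b$, $x\in(S^f)^+$. Proposition 3.1 with $\alpha=0$ gives one implication, and Theorem 3.1(b) gives the other. ∎

## 5. THE ABSTRACT CONVEX PROGRAM

The same two lemmas prove the multiplier theorem of [2], on which [10] is based (see [10, Theorem 2.1]). Let $\Omega$ be a convex subset of a real vector space, let $S\subset R^m$ be a convex cone, and let $p:\Omega\to R\cup\{+\infty\}$ be convex. Let $g:\Omega\to R^m$ be $S$-convex, meaning that
$$tg(x)+(1-t)g(x')-g(tx+(1-t)x')\in S\qquad(x,x'\in\Omega,\ 0\le t\le1).$$
If $g$ is allowed the value $+\infty$, first delete those points from $\Omega$. Put
$$F=\{x\in\Omega:-g(x)\in S\},\qquad\mu=\inf\{p(x):x\in F\}.$$
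Let $S^f$ be the smallest face of $S$ containing $-g(F)$, and set $V=S^f-S^f$ and $F^f=\{x\in\Omega:g(x)\in V\}$.

**THEOREM 5.1.** *Assume that $\mu$ is finite and that $p$ is finite on $F$. Then there exists $\lambda\in(S^f)^+$ with*
$$\mu=\inf\{p(x)+\lambda g(x):x\in F^f\}. \tag{5.1}$$
*A point $a\in F$ is optimal exactly when it attains this infimum and $\lambda g(a)=0$.*

*Proof.* The set
$$W=\{(u,r)\in V\times R:\ u-g(x)\in S\text{ and }r>p(x)-\mu\text{ for some }x\in\Omega\}$$
is convex by the convexity assumptions on $p$ and $g$, and $0\notin W$ by the definition of $\mu$. For any $x\in F$ it contains $S^f\times(p(x)-\mu,\infty)$. So the vector $(\lambda,\tau)$ given by Lemma 2.1 has $\lambda\in(S^f)^+$ and $\tau\ge0$. Taking $u=g(x)$ and letting $r$ decrease to $p(x)-\mu$ gives
$$\lambda g(x)+\tau(p(x)-\mu)\ge0\qquad(x\in F^f,\ p(x)<\infty). \tag{5.2}$$

Note that $F\subset F^f$ and that $\lambda g\le0$ on $F$. If $\tau=0$, then (5.2) makes $\lambda$ vanish on $-g(F)$. By Lemma 2.2 it then vanishes on $V$, so $(\lambda,\tau)$ vanishes on $W$, a contradiction. We may therefore scale so that $\tau=1$.

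Now (5.2) says that $p+\lambda g\ge\mu$ on $F^f$. In particular,
$$\mu\le p(a)+\lambda g(a)\le p(a)\qquad\text{for all }a\in F.$$
Taking the infimum over $a$ proves (5.1), and the case of equality gives the last assertion. ∎

**REMARK 5.1.** The finiteness of $p$ on $F$ is not stated in [10, Theorem 2.1], but it cannot be omitted. Take $\Omega=R$, $S=[0,\infty)$ and $g(x)=x$, with $p(x)=-\sqrt x$ for $x\ge0$ and $p(x)=+\infty$ otherwise. Then $\mu=0$ and $F^f=R$, and no $\lambda$ satisfies (5.1). The hypothesis can always be met by replacing $\Omega$ with $\{x\in\Omega:p(x)<\infty\}$ before forming $S^f$.

## 6. CONCLUDING REMARKS

The ingredients above are known. Separating a point from a set of constraint and objective values is the textbook proof of Slater's theorem, and for programs over cones such sets already appear in [6]. Minimal faces, and their reduction by a supporting functional, are due to Borwein and Wolkowicz [2, 3].

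Our contribution is to use Lemma 2.2 inside the separation argument. The two-stage derivation needs a separation as well, in the proof of Slater's theorem. In addition it must produce a feasible point in the relative interior of the minimal face, use that point to exclude a vertical hyperplane, and treat inconsistent programs separately. Lemma 2.2 and the last paragraph of the proof of Proposition 3.1 replace all three of these steps.

The proof does not compute the minimal faces. For algorithms that do, see [3, 7, 8].
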